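\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{On the smallest Lipschitz constant of the partial inverses of a linear maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves and Lima showed that all partial inverses of a strongly monotone and Lipschitz continuous operator are strongly monotone. From this they derived a rate for the scaled proximal decomposition (SPDG) algorithm, which deteriorates with the condition number. We ask whether an operator with no conditioning at all must still have \emph{one} well-behaved partial inverse.

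We prove that every linear maximal monotone operator on $\R^n$, possibly set-valued, has a partial inverse which is a matrix of norm at most $\sqrt3$. Without monotonicity, the same holds with $1+\sqrt2$. Both constants are the best possible ones independent of $n$. Consequently, for a suitable subspace, the SPDG algorithm has a universal linear rate and a universal error bound. In a general Hilbert space, a Lipschitz continuous partial inverse exists if and only if the Cayley transform is at distance less than one from the invertible operators. This fails for differentiation on the half-line.
\end{abstract}

\section*{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\HH$ and let $V$ be a closed subspace. Spingarn~\cite{spi} introduced the partial inverse $T_V$ in order to rewrite the problem
\begin{align}\label{eq:pi}
 x\in V,\quad u\in V^\perp\;\;\mbox{and}\;\; u\in T(x)
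\end{align}
as the inclusion $0\in T_V(x+u)$. The proximal point method applied to $(\gamma T)_V$, where $\gamma>0$, is the SPDG algorithm of Mahey, Oualibouch and Tao~\cite{mot}. Alves and Lima~\cite{al} proved that $T_V$ is strongly monotone whenever $T$ is strongly monotone and Lipschitz continuous, and obtained a linear rate in this way. Tight rates under the same hypotheses were given in \cite{gis} for the Douglas--Rachford method, and nonmonotone versions of \eqref{eq:pi} are treated in \cite{elp}.

The estimate of \cite{al} says that partial inversion, with respect to any subspace, preserves some of the regularity of $T$. It is natural to ask whether partial inversion with respect to a well-chosen subspace can \emph{create} regularity. Strong monotonicity is too much to hope for. However, linear convergence of the proximal point method only requires a Lipschitz continuous inverse~\cite{roc}, and $(T_V)^{-1}=T_{V^\perp}$. The question is therefore the following: \emph{does $T$ have a Lipschitz continuous partial inverse, and how small can its Lipschitz constant be made?} A simple example rules out a positive answer for general nonlinear operators, so we consider operators with linear graph (see, e.g., \cite{bwy}).

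The closest earlier results that we know of concern coordinate subspaces of $\R^n$, for which partial inverses are called principal pivot transforms~\cite{tsa}. Mehrmann and Poloni~\cite{mp} proved that every self-adjoint linear relation has such a transform with diagonal entries bounded by $1$ and off-diagonal entries bounded by $\sqrt2$. Their proof maximizes a determinant, a device also found in \cite{knu,gtz}. Coordinate subspaces cannot give a bound on the operator norm which is independent of $n$. If all subspaces are allowed, then the self-adjoint case is immediate, since it suffices to invert the eigenvalues of modulus larger than one. The difficulty lies in nonnormal operators, for which we are not aware of any earlier dimension-free bound.

In this note, we determine the optimal bound. It is $\sqrt3$ for maximal monotone operators and $1+\sqrt2$ for arbitrary ones (Theorem \ref{th:main}). We borrow the idea of maximizing a determinant, but we maximize over all subspaces, which reduces the estimate of the norm to a problem in dimension four. To reach $\sqrt3$, the determinant is formed from a suitable multiple of the Cayley transform. We also characterize the linear maximal monotone operators on a Hilbert space that have a Lipschitz continuous partial inverse (Theorem \ref{th:hilbert}).

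\medskip\noindent
Section \ref{sec:pre} fixes the notation and studies the subspaces that maximize the determinant. Section \ref{sec:main} contains the main theorems and their consequences for the SPDG algorithm. Section \ref{sec:cr} lists some questions that remain open.

\section{Notation and basic results}\label{sec:pre}

We write $G(T)$ for the graph of $T:\HH\tos\HH$, and we call $T$ \emph{linear} if $G(T)$ is a vector subspace. In this case, $\Lip(T)$ is the least $L$ such that $\norm{u}\le L\norm{x}$ for all $(x,u)\in G(T)$, and $\Lip(T)=\infty$ if there is no such $L$. For a closed subspace $V$, let $P_V$ be the orthogonal projection onto $V$ and let $R_V:=P_V-P_{V^\perp}$. The \emph{partial inverse} $T_V$ is defined by
\begin{align}\label{eq:def}
 G(T_V):=\{(P_Vx+P_{V^\perp}u,\;P_Vu+P_{V^\perp}x)\;|\;(x,u)\in G(T)\}.
\end{align}
It is maximal monotone if and only if $T$ is~\cite{spi}.

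Suppose that $T$ is linear and that $(x,u)\mapsto x+u$ maps $G(T)$ bijectively onto $\HH$. The \emph{Cayley transform} of $T$ is the linear map $C:x+u\mapsto x-u$. By Minty's theorem, a linear maximal monotone operator has a Cayley transform, and $\norm{C}\le1$. From \eqref{eq:def} we obtain the well-known formula (cf.\ \cite{ls})
\begin{align}\label{eq:cayley}
 G(T_V)=\{(w+R_VCw,\;w-R_VCw)\;|\;w\in\HH\}.
\end{align}
Finally, $M[Z]:=P_ZM|_Z$ denotes the compression of a linear map $M$ to a subspace $Z$.

\subsection{On the subspaces that maximize a determinant}

In this subsection, $\HH=\R^n$ and $E$ is an $n\times n$ matrix. For every subspace $V$, of any dimension, let
\[
 \delta(V):=\det(I+R_VE).
\]
If $\delta(V)\neq0$, we associate with $V$ the matrix
\begin{align}\label{eq:M}
 M:=(I-R_VE)(I+R_VE)^{-1}.
\end{align}
Then $(I+R_VE)^{-1}=(I+M)/2$ and $R_VE(I+R_VE)^{-1}=(I-M)/2$. Hence, for every subspace $W$,
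\begin{align}\label{eq:ratio}
 \frac{\delta(W)}{\delta(V)}=\det\left(\frac{I+O}{2}+\frac{I-O}{2}\,M\right),\qquad O:=R_WR_V.
\end{align}
Suppose that $Z$ is invariant under $R_V$ and that $R_W=R_V$ on $Z^\perp$. Then the matrix in \eqref{eq:ratio} is block triangular, and its determinant can be computed in $Z$, with $M[Z]$ in place of $M$. Taking $R_W=-R_V$ on $Z$, we see that
\begin{align}\label{eq:minor}
 R_V(Z)=Z\quad\Longrightarrow\quad \det M[Z]=\delta(W)/\delta(V)\;\mbox{ for some subspace }W.
\end{align}

Given $0<\varepsilon\le1$, we say that $V$ is \emph{$\varepsilon$-dominant} if $\delta(V)\neq0$ and
\[
 -\varepsilon\le\delta(W)/\delta(V)\le1\qquad\mbox{for every subspace }W.
\]

\begin{proposition}\label{pr:dom}
Every matrix $E$ has a $1$-dominant subspace. If $\norm{E}\le t:=(1+\sqrt3)/2$, then $E$ has a $\frac13$-dominant subspace.
\end{proposition}
\begin{proof}
Since the determinant is linear in each row, the mean of $\delta$ over the $2^n$ coordinate subspaces is $1$. By compactness, $|\delta|$ attains a maximum $\delta^*\ge1$, and any maximizer is $1$-dominant.

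Now let $\norm{E}\le t$. It suffices to show that $\delta(V)<0$ implies $|\delta(V)|\le\delta^*/3$, because then every maximizer of $|\delta|$ has $\delta=\delta^*$ and is $\frac13$-dominant. If $\delta(V)<0$, then $I+R_VE$ has a negative real eigenvalue, so $R_VEw=-\lambda w$ for some $w\neq0$ and $\lambda\in(1,t]$. The matrix \eqref{eq:M} then satisfies $w+\theta Mw=0$, where
\[
 0<\theta:=\frac{\lambda-1}{\lambda+1}\le\frac{t-1}{t+1}=\frac{2}{\sqrt3}-1.
\]
Let $Z$ be spanned by $P_Vw$ and $P_{V^\perp}w$. Since $w\in Z$, we have $\det(I+\theta M[Z])=0$. Expand this determinant in principal minors, using the basis formed by those of the two vectors that are nonzero. By \eqref{eq:minor}, each minor has modulus at most $\delta^*/|\delta(V)|$. Therefore $|\delta(V)|\le(2\theta+\theta^2)\delta^*\le\delta^*/3$.
\end{proof}

The next proposition compares a dominant subspace with subspaces that differ from it in at most three dimensions.

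\begin{proposition}\label{pr:local}
Let $V$ be $\varepsilon$-dominant, let $s:=\sqrt{1+\varepsilon}$, and write the matrix \eqref{eq:M} as $M=S+K$, with $S$ symmetric and $K$ skew-symmetric.
\begin{itemize}
\item[\emph{(a)}] The eigenvalues of $S[V]$ and $S[V^\perp]$ lie in $[-\varepsilon,1]$. The matrix $K$ leaves $V$ and $V^\perp$ invariant, and $\norm{K}\le s$.
\end{itemize}
Moreover, let $Z_1\subset V$ and $Z_2\subset V^\perp$ be subspaces of dimension at most two, let $e_i\in Z_i$ be unit vectors, and set
\[
 k_i:=\norm{K[Z_i]},\qquad h_i:=\inner{Se_i}{e_i},\qquad b:=\inner{Se_1}{e_2}.
\]
\begin{itemize}
\item[\emph{(b)}] We have $b^2\le h_1h_2+\varepsilon$ and $\norm{S[Z_i]e_i}^2+k_i^2b^2\le1$ for $i=1,2$.
\item[\emph{(c)}] Let $(a_1,a_2)$ be either $(1-h_1,1-h_2)$ or $(\varepsilon+h_1,\varepsilon+h_2)$. If $m:=b^2-a_1a_2$ is positive, then
\begin{align}\label{eq:m}
 m+a_1+a_2\le s^2,\qquad k_i^2m\le a_i(s^2-k_i^2)\quad(i=1,2).
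\end{align}
\end{itemize}
\end{proposition}
\begin{proof}
(a) The first claim is \eqref{eq:minor} for lines. Take unit vectors $e\in V$ and $f\in V^\perp$, and let $M_{ij}$ be the entries of the compression of $M$ to their span, in the basis $(e,f)$. Let $W$ be obtained from $V$ by replacing the direction $e$ with $\cos\theta\,e+\sin\theta\,f$. Then $O$ is the rotation by $2\theta$ in this plane, and \eqref{eq:ratio} equals
\[
 \cos^2\theta+(M_{21}-M_{12})\sin\theta\cos\theta+(M_{11}M_{22}-M_{12}M_{21})\sin^2\theta.
\]
This is maximal at $\theta=0$, so $M_{12}=M_{21}$, that is, $\inner{Ke}{f}=0$. If $Z$ is a plane contained in $V$ or in $V^\perp$, then
\[
 \norm{K[Z]}^2=\det M[Z]-\det S[Z]\le1+\varepsilon,
\]
because a product of two numbers in $[-\varepsilon,1]$ is at least $-\varepsilon$. Thus $\norm{K}\le s$.

(b) By (a) and \eqref{eq:minor},
\begin{align}\label{eq:edge}
 -\varepsilon\le h_1h_2-b^2\le1.
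\end{align}
Replacing $(E,V)$ by $(-E,V^\perp)$ preserves $M$ and dominance, so in the remaining inequalities of (b) and (c) we may take $i=1$. If $\dim Z_1=1$, then $k_1=0$ and the inequalities involving $k_1$ follow from (a). In proving them, we may therefore assume that $\dim Z_1=2$.

Choose a unit vector $e'\in Z_1$ orthogonal to $e_1$ with $\inner{Ke_1}{e'}=k_1$. Let $Y:=Z_1\oplus\R e_2$, with basis $(e_1,e',e_2)$, and let $W:=(V\cap Y^\perp)\oplus\R(\cos\theta\,e'+\sin\theta\,e_2)$. On $Y$, the map $O$ is the direct sum of $-1$ and the rotation by $2\theta$. Factoring out the rotation by $\theta$, we find that \eqref{eq:ratio} is the determinant with rows
\[
 M_1,\qquad \cos\theta\,I_2+\sin\theta\,M_3,\qquad \cos\theta\,I_3-\sin\theta\,M_2,
\]
where $M_j$ and $I_j$ are the rows of $M[Y]$ and of the identity. Since $M_{13}=M_{31}=b$, $M_{23}=M_{32}$ and $M_{21}-M_{12}=2k_1$, this determinant equals
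\begin{align}\label{eq:form}
 h_1\cos^2\theta+2k_1b\sin\theta\cos\theta+\Delta\sin^2\theta,\qquad \Delta:=\det M[Y]=\det S[Y]+h_2k_1^2.
\end{align}
The numbers $k_1$ and $\Delta$ do not depend on the unit vector $e_1\in Z_1$. Letting $e_1$ and $\theta$ vary, we conclude that the symmetric matrix
\[
 N:=\begin{pmatrix}S[Z_1]&k_1y\\ k_1y^T&\Delta\end{pmatrix},\qquad y:=P_{Z_1}Se_2,
\]
has its eigenvalues in $[-\varepsilon,1]$. The second inequality in (b) is $\norm{Ne_1}^2\le1$.

(c) For the two choices of $(a_1,a_2)$, \eqref{eq:edge} gives $m\le s^2-a_1-a_2$ and $m\le\varepsilon(s^2-a_1-a_2)$, respectively. Since $m>0$ and $\varepsilon\le1$, the first inequality in \eqref{eq:m} follows.

For the second one, we estimate $\det S[Y]$. Let $\mu'\ge\mu$ be the eigenvalues of $h_2S[Z_1]-yy^T$. They lie in $[-\varepsilon,1]$, because \eqref{eq:edge} holds for all unit vectors $e_1\in Z_1$. We claim that
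\begin{align}\label{eq:det}
 \det S[Y]=\sigma\mu\qquad\mbox{for some }\sigma\in[-\varepsilon,1].
\end{align}
If $h_2\neq0$, then $h_2\det S[Y]=\mu'\mu$, and $\mu'/h_2$ lies between the eigenvalues of $S[Z_1]$ by interlacing for rank-one perturbations. If $h_2=0$, then $\mu=-\norm{y}^2$ and $\det S[Y]=-\inner{Sy'}{y'}$, where $y'$ is $y$ rotated by a right angle in $Z_1$. This proves \eqref{eq:det}. In particular, $\det S[Y]\ge-\varepsilon$.

For the first choice of $(a_1,a_2)$, we use that \eqref{eq:form} is at most $1$ for all $\theta$:
\[
 k_1^2b^2\le a_1(1-\Delta)\le a_1(s^2-h_2k_1^2).
\]
Subtracting $k_1^2a_1a_2$ gives \eqref{eq:m}.

For the second choice, we first check that $\det S[Y]\le\varepsilon^2$. If $\mu\le0$, this follows from \eqref{eq:det}. If $\mu>0$, then $h_2\neq0$ and the Schur complement of $h_2$ shows that $S[Y]$ is definite. It is not positive definite, since $b^2>(\varepsilon+h_1)(\varepsilon+h_2)$. Hence it is negative definite and $\det S[Y]<0$. Now we use that \eqref{eq:form} is at least $-\varepsilon$ for all $\theta$:
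\[
 k_1^2b^2\le a_1(\varepsilon+\Delta)\le a_1(\varepsilon s^2+h_2k_1^2).
\]
Subtracting $k_1^2a_1a_2$ gives $k_1^2m\le\varepsilon a_1(s^2-k_1^2)$, which implies \eqref{eq:m}.
\end{proof}

\section{On the Lipschitz constant of partial inverses}\label{sec:main}

We begin with the result that motivates our question.

\begin{theorem}\emph{(\cite[Proposition 2.2]{al})}\label{th:al}
Let $T$ be maximal monotone, $\eta$-strongly monotone and $L$-Lipschitz continuous. For every closed subspace $V$, the operator $T_V$ is strongly monotone with modulus $\eta/(1+L^2)$.
\end{theorem}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Since $T_V=(T_{V^\perp})^{-1}$, every partial inverse of such a $T$ is Lipschitz continuous with constant $(1+L^2)/\eta$. We seek one subspace for which $\eta$ and $L$ play no role.
\item[(ii)] Partial inversion cannot always produce strong monotonicity. If $T$ is the rotation of $\R^2$ by a right angle, then $\inner{z}{v}=0$ on $G(T_V)$, and $z$ does not vanish identically there.
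\item[(iii)] The normal cone operator $T$ of the unit ball has no single-valued partial inverse. Indeed, $T_{\HH}=T$ is set-valued, and $T_V(0)$ contains the unit ball of $V^\perp$. This is why we assume linearity.
\item[(iv)] Coordinate subspaces are not enough. Let $G(T)=D\times D^\perp$, where $D\subset\R^n$ is spanned by $(1,\dots,1)$, and let $V$ be a coordinate subspace. Then $T_V$ is set-valued unless $\dim V=1$, and in that case the point $((1,\dots,1),0)\in G(T)$ shows that $\Lip(T_V)\ge\sqrt{n-1}$.
\end{itemize}

We now turn \eqref{eq:m} into bounds on the symmetric part of $M$. They improve as the skew-symmetric part grows.

\begin{proposition}\label{pr:S}
In the setting of \emph{Proposition \ref{pr:local}}, assume that $1/3\le\varepsilon\le1$. For $i=1,2$, define
\[
 c_i:=\begin{cases}s-k_i&\mbox{if }\max\{k_1,k_2\}\ge1,\\ s-k_i^2&\mbox{if }\max\{k_1,k_2\}<1.\end{cases}
\]
Then, for all $p=p_1+p_2$ with $p_i\in Z_i$,
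\begin{align}\label{eq:S}
 -\sum_{i=1}^2(\varepsilon+c_i)\norm{p_i}^2\le\inner{Sp}{p}\le\sum_{i=1}^2(1+c_i)\norm{p_i}^2.
\end{align}
In particular, all eigenvalues of $S$ are at least $-(\varepsilon+s)$.
\end{proposition}
\begin{proof}
Note that $0\le c_i\le s$, so the last claim follows from \eqref{eq:S}. If $p_1=0$ or $p_2=0$, then \eqref{eq:S} follows from Proposition \ref{pr:local}(a). Otherwise, let $e_i:=p_i/\norm{p_i}$. It suffices to prove that $b^2\le(a_1+c_1)(a_2+c_2)$ for both choices of $(a_1,a_2)$, that is,
\begin{align}\label{eq:want}
 m\le a_1c_2+a_2c_1+c_1c_2.
\end{align}
We may assume that $m>0$. Then \eqref{eq:m} gives $k_i<s$, hence $c_i>0$. With $r_i:=k_i^2/(s^2-k_i^2)$, it also gives $a_i\ge r_im$ and $m(1+r_1+r_2)\le s^2$. Setting $\psi_i:=r_ic_i(1+c_i/s^2)$, we obtain
\begin{align}\label{eq:psi}
 \frac{a_1c_2+a_2c_1+c_1c_2}{m}\ge r_1c_2+r_2c_1+\frac{c_1c_2}{s^2}(1+r_1+r_2)
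 =\frac{c_2}{c_1}\psi_1+\frac{c_1}{c_2}\psi_2+\frac{c_1c_2}{s^2}.
\end{align}
We show that the right-hand side is at least $\frac12(c_2/c_1+c_1/c_2)\ge1$, which proves \eqref{eq:want}.

Suppose first that $\max\{k_1,k_2\}\ge1$, say $k_1\ge1$. Then $\psi_i=\psi(k_i/s)$, where
\[
 \psi(x):=\frac{x^2(s+1-x)}{1+x}.
\]
The logarithmic derivative shows that $\psi$ is increasing on $[0,1]$. Moreover,
\[
 \psi(1/s)-\frac12=\frac{(s-1)(2-s^2)}{2s^2(s+1)},\qquad
 \psi(x)+(1-x)^2-\frac12=\frac{2sx^2-3x+1}{2(1+x)}.
\]
Both expressions are nonnegative, since $9/8<2/\sqrt3\le s\le\sqrt2$. Thus $\psi_1\ge1/2$ and $\psi_2+c_2^2/s^2\ge1/2$, which gives the required bound in \eqref{eq:psi}.

Suppose now that $k_1,k_2<1$. With $x:=k_i^2$, a direct calculation yields
\[
 \psi_i+\frac{c_i^2}{2s^2}-\frac12=\frac{x\,[\,2s^2-(s^2+2s)x+x^2\,]}{2s^2(s^2-x)}.
\]
The bracket is decreasing on $[0,1]$ and equals $(s-1)^2$ at $x=1$. Hence $\psi_i+c_i^2/(2s^2)\ge1/2$ for $i=1,2$, which again gives the required bound.
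\end{proof}

The following theorem is our main result. A linear operator on $\R^n$ with an $n$-dimensional graph and a finite Lipschitz constant is a matrix, and its Lipschitz constant is its spectral norm.

\begin{theorem}\label{th:main}
Let $T:\R^n\tos\R^n$ be linear.
\begin{itemize}
\item[\emph{(a)}] If $T$ is maximal monotone, then $\Lip(T_V)\le\sqrt3$ for some subspace $V$.
\item[\emph{(b)}] If $\dim G(T)=n$, in particular if $T$ is any square matrix, then $\Lip(T_V)\le1+\sqrt2$ for some subspace $V$.
\item[\emph{(c)}] Neither constant can be decreased, even for $2\times2$ matrices.
\end{itemize}
\end{theorem}
\begin{proof}
In (b), we may assume that $T$ has a Cayley transform $C$. Indeed, the graphs of such operators are dense among the $n$-dimensional subspaces of $\R^{2n}$, and the conclusion passes to limits because the set of subspaces $V$ is compact. With $t=(1+\sqrt3)/2$, set
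\[
 (E,\varepsilon,s):=\begin{cases}(tC,\;1/3,\;2/\sqrt3)&\mbox{in (a)},\\ (C,\;1,\;\sqrt2)&\mbox{in (b)}.\end{cases}
\]
By Proposition \ref{pr:dom}, $E$ has an $\varepsilon$-dominant subspace $V$. We claim that the matrix $M=S+K$ in \eqref{eq:M} satisfies
\begin{align}\label{eq:disc}
 \Big\|M-\frac{1-\varepsilon}{2}I\Big\|\le\frac{1+\varepsilon}{2}+s.
\end{align}
Let $z,v$ be unit vectors, and put $p:=(z+v)/2$ and $q:=(z-v)/2$. Since $\norm{p}^2+\norm{q}^2=1$ and $\norm{p}^2-\norm{q}^2=\inner{z}{v}$, the claim amounts to
\begin{align}\label{eq:goal}
 \inner{Mz}{v}=\inner{Sp}{p}-\inner{Sq}{q}+2\inner{Kq}{p}\le(1+s)\norm{p}^2+(\varepsilon+s)\norm{q}^2.
\end{align}
Let $Z_1$ and $Z_2$ be the projections of $\operatorname{span}\{z,v\}$ onto $V$ and $V^\perp$. Let $k_i:=\norm{K[Z_i]}$, and let $p_i,q_i$ be the components of $p,q$ in $Z_i$. By Proposition \ref{pr:local}(a),
\begin{align}\label{eq:K}
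 2\inner{Kq}{p}\le2k_1\norm{p_1}\norm{q_1}+2k_2\norm{p_2}\norm{q_2}.
\end{align}

\emph{Case 1: $\max\{k_1,k_2\}\ge1$.} The right-hand side of \eqref{eq:K} is at most $\sum_ik_i(\norm{p_i}^2+\norm{q_i}^2)$. Adding the upper bound in \eqref{eq:S} for $p$ and the lower bound for $q$, we obtain \eqref{eq:goal}.

\emph{Case 2: $k_1,k_2<1$, in part \emph{(a)}.} The right-hand side of \eqref{eq:K} is at most $\sum_ik_i^2\norm{p_i}^2+\norm{q}^2$. In view of the upper bound in \eqref{eq:S}, it suffices to show that the eigenvalues of $S$ are at least $-(\varepsilon+s-1)$. Note that $\varepsilon+s-1>2/5$. Suppose that $Sy=-\rho y$ with $\norm{y}=1$ and $\rho\ge2/5$. By Proposition \ref{pr:S}, $\rho\le\varepsilon+s<3/2$. Since $\norm{E}\le t$, we have $\norm{y-My}\le t\norm{y+My}$. As $Ky\perp y$ and $\norm{Ky}\le s$, this gives
\[
 (1+\rho)^2-t^2(1-\rho)^2\le(t^2-1)s^2=2/\sqrt3.
\]
But $t^2<2$, so the left-hand side is at least $(7/5)^2-2(3/5)^2=31/25>2/\sqrt3$. This contradiction proves \eqref{eq:goal}.

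\emph{Case 3: $k_1,k_2<1$, in part \emph{(b)}.} We must show that $\inner{Mz}{v}\le\lambda:=1+\sqrt2$. If $Z_1$ or $Z_2$ is trivial, then $\inner{Mz}{v}\le2$ by Proposition \ref{pr:local}(a). Otherwise, choose unit vectors $z_i,v_i\in Z_i$ such that $z\in\operatorname{span}\{z_1,z_2\}$ and $v\in\operatorname{span}\{v_1,v_2\}$. Then $\inner{Mz}{v}$ is at most the largest eigenvalue of
\begin{align}\label{eq:two}
 \begin{pmatrix}\alpha_1&\beta\\ \beta&\alpha_2\end{pmatrix},\qquad
 \alpha_i:=|\inner{Mz_i}{v_i}|,\quad \beta:=\max\{|\inner{Sz_1}{v_2}|,|\inner{Sv_1}{z_2}|\}.
\end{align}
Let $(e_1,e_2)$ be a pair, among $(z_1,v_2)$ and $(v_1,z_2)$, at which $\beta$ is attained. Let $h_i:=\inner{Se_i}{e_i}$ and $g_i:=\norm{S[Z_i]e_i-h_ie_i}$. Since $\alpha_i$ is bounded by $\norm{M[Z_i]e_i}$ or by $\norm{M[Z_i]^Te_i}$, and by Proposition \ref{pr:local}(b),
\[
 \alpha_i^2\le h_i^2+(g_i+k_i)^2,\qquad h_i^2+g_i^2+k_i^2\beta^2\le1,\qquad \beta^2\le1+h_1h_2.
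\]
If $\beta\le1$, then the row sums of \eqref{eq:two} satisfy
\[
 \alpha_i+\beta\le\sqrt{1-k_i^2\beta^2}+k_i+\beta\le\sqrt{1-k_i^2\beta^2}+k_i\beta+1\le\lambda.
\]
If $\beta>1$, the Cauchy--Schwarz inequality gives $(g_i+k_i)^2\le(1-h_i^2)(1+\beta^{-2})$, so that
\[
 \alpha_i\le\bar\alpha_i:=\sqrt{1+(1-h_i^2)/\beta^2}\in[1,\sqrt2].
\]
On this interval, $\lambda-\bar\alpha_i\ge\sqrt2/\bar\alpha_i$. By the arithmetic--geometric mean inequality,
\[
 \beta^2\bar\alpha_1\bar\alpha_2\le\beta^2+1-(h_1^2+h_2^2)/2\le2.
\]
Hence $(\lambda-\alpha_1)(\lambda-\alpha_2)\ge\beta^2$, with both factors positive. In either situation the largest eigenvalue of \eqref{eq:two} is at most $\lambda$. This completes the proof of \eqref{eq:disc}.

In (b), we have $T_V=M$ by \eqref{eq:cayley}, and \eqref{eq:disc} is the assertion. In (a), \eqref{eq:disc} says that
\[
 \inner{(1+s)y-My}{(s+1/3)y+My}\ge0\qquad\forall y\in\R^n.
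\]
Let $X:=R_VC$ and $y:=w+tXw$, so that $My=w-tXw$. The two vectors in the inner product are then positive multiples of $w+(2+\sqrt3)Xw$ and $w+(2-\sqrt3)Xw$. Therefore $\norm{w}^2+4\inner{Xw}{w}+\norm{Xw}^2\ge0$, which is equivalent to $\norm{w-Xw}^2\le3\norm{w+Xw}^2$. Now (a) follows from \eqref{eq: cayley-again} below, which is just \eqref{eq:cayley} in the present notation:
\begin{align}\label{eq: cayley-again}
 G(T_V)=\{(w+Xw,\;w-Xw)\;|\;w\in\R^n\}.
\end{align}

For (c), let $T$ be one of the matrices
\[
 \begin{pmatrix}2/\sqrt3&-1\\ 1&0\end{pmatrix},\qquad
 \begin{pmatrix}1&-\sqrt2\\ \sqrt2&-1\end{pmatrix}.
\]
The first one is monotone. Both have determinant $1$, and $\norm{T}=\norm{T^{-1}}$ equals $\sqrt3$ and $1+\sqrt2$, respectively. This settles $V=\R^2$ and $V=\{0\}$. If $V$ is a line, rotate the coordinates so that it becomes the first axis. Then
\[
 T=\begin{pmatrix}a&g-k\\ g+k&d\end{pmatrix},
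\]
where $k=1$ and $|d|\le2/\sqrt3$ for the first matrix, and $k=\sqrt2$ and $|d|\le1$ for the second. If $d=0$, then $T_V$ is set-valued. Otherwise,
\[
 T_V=\frac1d\begin{pmatrix}1&g-k\\ -g-k&1\end{pmatrix},
\]
whose symmetric part has the eigenvalue $(1+k)/d$. Hence $\norm{T_V}$ is at least $\sqrt3$ and $1+\sqrt2$, respectively.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Given $x_0\in V$, $y_0\in V^\perp$ and $\gamma>0$, the SPDG algorithm finds $(\tilde x_k,u_k)\in G(T)$ with $\tilde x_k+\gamma u_k=x_{k-1}+\gamma y_{k-1}$, and sets $x_k=P_V\tilde x_k$ and $y_k=P_{V^\perp}u_k$. Let $T$ be a maximal monotone operator on $\R^n$ whose graph is an affine subspace. Translating a graph only translates its partial inverses. Hence Theorem \ref{th:main}(a) provides a subspace $V$, depending only on $\gamma$ and on the linear part of $T$, such that $((\gamma T)_V)^{-1}=(\gamma T)_{V^\perp}$ is everywhere defined and $\sqrt3$-Lipschitz continuous. For this $V$, problem \eqref{eq:pi} has a unique solution $(x^*,u^*)$, and
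\begin{align}
 \label{eq:eb}
 \norm{x-x^*}^2+\gamma^2\norm{u-u^*}^2&\le4\left(\norm{x-P_Vx}^2+\gamma^2\norm{u-P_{V^\perp}u}^2\right),\\
 \label{eq:rate}
 \norm{x_k-x^*}^2+\gamma^2\norm{y_k-u^*}^2&\le(3/4)^k\left(\norm{x_0-x^*}^2+\gamma^2\norm{y_0-u^*}^2\right)
\end{align}
for all $(x,u)\in G(T)$ and $k\ge0$.

To see this, put $z^*:=x^*+\gamma u^*$, and let $(z,v)\in G((\gamma T)_V)$ correspond to $(x,\gamma u)$ as in \eqref{eq:def}. Then \eqref{eq:eb} reads $\norm{z-z^*}^2+\norm{v}^2\le4\norm{v}^2$, which is the Lipschitz bound. Next, $z_k:=x_k+\gamma y_k$ satisfies $z_{k-1}-z_k\in(\gamma T)_V(z_k)$ by \cite[Proposition 2.3]{al}. As in \cite{roc}, monotonicity gives
\[
 \norm{z_{k-1}-z^*}^2\ge\norm{z_k-z^*}^2+\norm{z_{k-1}-z_k}^2\ge\tfrac43\norm{z_k-z^*}^2,
\]
and \eqref{eq:rate} follows.
\item[(ii)] The right-hand side of \eqref{eq:eb} consists of the residuals in the termination criterion of \cite{al}. By Theorem \ref{th:main}(c), the constant $4$ is optimal. In applications $V$ is usually prescribed, so \eqref{eq:rate} does not replace the rate in \cite{al}. It shows that, in finite dimensions, slow convergence on an affine problem is never forced by the operator alone.
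\item[(iii)] Let $A$ be a real square matrix, and apply Theorem \ref{th:main}(b) to the operator with Cayley transform $C=\sqrt2(I-2A)$. The conclusion is equivalent to $\norm{(R_V+C/\sqrt2)w}\ge\norm{w}/\sqrt2$ for all $w$. Thus $\norm{(A-P)^{-1}}\le2\sqrt2$ for some orthogonal projection $P$, and the constant is optimal. Bounds of this type with oblique projections appear in the study of clean von Neumann algebras~\cite{clean}.
\end{itemize}

In infinite dimensions the determinant is not available, and an obstruction appears. The decomposition in the next proof is borrowed from the theory of unitary approximation (see \cite{ols,ror}).

\begin{theorem}\label{th:hilbert}
Let $T$ be a linear maximal monotone operator on a real Hilbert space, and let $\alpha\in[0,1]$ be the distance, in operator norm, from its Cayley transform $C$ to the invertible operators. Then $T$ has a Lipschitz continuous partial inverse if and only if $\alpha<1$. In this case, with $\omega:=(1+\alpha)/(1-\alpha)$,
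\[
 \omega\le\max\Big\{1,\;\inf_V\Lip(T_V)\Big\}\le\omega+\sqrt{1+\omega^2}.
\]
\end{theorem}
\begin{proof}
Suppose that $A:=T_V$ has $\Lip(A)<\infty$. Its domain is closed because its graph is closed. By maximal monotonicity, the orthogonal complement of the domain lies in $A(0)=\{0\}$. Thus $A$ is a bounded operator on $\HH$. For $r>\max\{1,\norm{A}\}$, \eqref{eq:cayley} shows that
\[
 C+\frac{r-1}{r+1}R_V=\frac{2}{r+1}R_V(rI-A)(I+A)^{-1}
\]
is invertible. Hence $\alpha\le(r-1)/(r+1)$. This proves that $\alpha<1$ and gives the lower bound.

Conversely, let $\alpha<a<1$ and let $B$ be invertible with $\norm{C-B}<a$. Let $F$ be the spectral subspace of $|C|:=(C^*C)^{1/2}$ for the interval $(a,1]$, and let $F':=C(F)$, which is closed. Then $C=C_1\oplus C_0$, where $C_1:F\to F'$ is invertible with $aI\le|C_1|\le I$, and $C_0:F^\perp\to F'^\perp$ has norm at most $a$. The block of $B$ from $F$ to $F'$ is at distance less than $a$ from $C_1$, so it is invertible. Its Schur complement is then an isomorphism of $F^\perp$ onto $F'^\perp$. Hence there is an isometry $U_0$ of $F^\perp$ onto $F'^\perp$. The operator $U:=C_1|C_1|^{-1}\oplus U_0$ is orthogonal, and estimating the two blocks separately gives
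\[
 \norm{C-cU}\le1-c,\qquad c:=(1-a)/2.
\]

Let $V$ be the spectral subspace of $U+U^*$ for $[0,\infty)$. Then $R_V$ commutes with $U$, and $2\inner{R_Vw}{Uw}=\inner{|U+U^*|w}{w}\ge0$. Put $D:=\sqrt{c^2+(1-c)^2}$ and $\tau:=(1-c)/D$. For a unit vector $w$,
\[
 \norm{(R_V+\tau C)w}\ge\sqrt{1+\tau^2c^2}-\tau(1-c)=\frac{1-c+c^2-(1-c)^2}{D}=\sqrt{1-\tau^2}.
\]
Squaring and rearranging, we find $(1-\tau)\norm{w-R_VCw}^2\le(1+\tau)\norm{w+R_VCw}^2$. By \eqref{eq:cayley},
\[
 \Lip(T_V)\le\sqrt{\frac{1+\tau}{1-\tau}}=\frac{1+a}{1-a}+\sqrt{1+\Big(\frac{1+a}{1-a}\Big)^2}.
\]
Letting $a\downarrow\alpha$ finishes the proof.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] In $\R^n$ one can take $c=1/2$, with $U$ an orthogonal polar factor of $C$. Thus a polar decomposition and a symmetric eigendecomposition produce a subspace with $\Lip(T_V)\le1+\sqrt2$, for any linear maximal monotone $T$.
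\item[(ii)] Let $\HH=L^2(0,\infty)$ and $Tx=x'$, with domain $H_0^1(0,\infty)$. This operator is maximal monotone. For every $\gamma>0$, the Cayley transform $C$ of $\gamma T$ is an isometry whose range is orthogonal to the function $\xi\mapsto e^{-\xi/\gamma}$. If $B$ were invertible with $\norm{C-B}<1$, then $C^*B$, and hence $C^*$, would be invertible. So $\alpha=1$, and no partial inverse of $\gamma T$ is Lipschitz continuous. The iteration map of the SPDG algorithm is $J=(I+R_VC)/2$, and $I-J=(I+R_{V^\perp}C)/2$ cannot be invertible. Therefore $\norm{J^k}=1$ for every $k$, every subspace $V$ and every scaling $\gamma$, in contrast with \eqref{eq:rate}.
\end{itemize}

\section{Concluding remarks}\label{sec:cr}

Partial inversion is an involution. Hence Theorem \ref{th:main} says that the linear maximal monotone operators on $\R^n$ are exactly the partial inverses of the monotone matrices of norm at most $\sqrt3$, and that no smaller constant works for all $n$. Theorem \ref{th:hilbert} identifies the only obstruction to a bounded partial inverse in infinite dimensions.

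We leave three questions open. The subspace attaining $\sqrt3$ solves a nonconvex problem, and our explicit construction only guarantees $1+\sqrt2$; it would be useful to reach $\sqrt3$ efficiently. We do not know whether $\sqrt3$ also suffices in a general Hilbert space when $\alpha=0$. Finally, although the constant in \eqref{eq:eb} is optimal, we have not determined the best factor in \eqref{eq:rate}.

\end{document}
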